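# A Short Proof of the Semicontinuity Theorems for General Multivalued Vector Quasiequilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anh and Khanh gave sufficient conditions for the lower, upper and Hausdorff upper semicontinuity and the closedness of the solution maps of parametric multivalued vector quasiequilibrium problems. The conditions ask for semicontinuity of the fixed-point set of the constraints, with compactness for the upper results. They also ask either for openness or closedness of the equilibrium relation, or for semicontinuity, compactness and strictness of the data. We derive these theorems from one elementary lemma on quantifiers, proved in four sentences. The argument is direct, uses no nets, and treats weak, middle and strong solutions together. We also give a short proof that the six solution sets coincide when the relevant images are nonempty, connected and disjoint from the boundary of $-C$, where $C$ is the ordering set. A few printed hypotheses are taken in the form that the original proofs use, and examples show that this is necessary.

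**Key Words.** Quasiequilibrium problems, solution multifunctions, semicontinuity, closedness, quantifiers, tube lemma.

## 1. Introduction

Anh and Khanh (Ref. 1), extending Ref. 2, studied six parametric quasiequilibrium problems which differ only in their quantifiers. Their main result is a set of sufficient conditions for semicontinuity of the solution maps, stated as Theorems 2.1, 2.2, 3.1 and 3.2. These theorems comprise 21 cases. Four cases are written out, each by contradiction with nets and subnets, and the others are left to analogy. A last theorem, on the coincidence of the solution sets, is assembled from five lemmas. For later stability results on variational relation problems see Refs. 3 and 4, and for lower semicontinuity of the fixed-point set see Ref. 5.

Our purpose is to prove all five theorems more simply. Membership in a solution set is a string of quantifiers, and each semicontinuity assumption allows the words "in a neighborhood" to pass one of them. Once this is recorded, the order of the quantifiers no longer matters, and each theorem takes a few lines for all its cases.

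The topological ingredients are classical. Lemma 1.1 is a pointwise form of the two halves of Berge's maximum theorem (Ref. 6), specialized to indicator functions. Its universal half is the tube lemma, in essentially the form of Lemma 4.2 of Escardó (Ref. 7). The practice of arguing with quantifiers over compact sets is taken from Ref. 7, which builds on Nachbin (Ref. 8). Theorems 2.1 and 3.1 are variants of standard results on intersections of multifunctions (Ref. 9, Chapter 11), whose textbook proofs are already short. The simplification offered here is that a single argument gives these two theorems and every case of Theorems 2.2 and 3.2. No result from the references is used in the proofs.

The rest of this section contains the setting and the lemma. Sections 2 and 3 treat lower and upper semicontinuity, with the theorems numbered as in Ref. 1. Section 4 compares the solution sets.

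Let $X,\Lambda,M,N$ be Hausdorff spaces, $Y$ a topological vector space, and $C\subseteq Y$ a closed set with nonempty interior. The data are multifunctions
$$K:X\times\Lambda\to2^X,\qquad G:X\times N\to2^X,\qquad F:X\times X\times M\to2^Y.$$
Write $p=(\lambda,\mu,\eta)$ for a point of $P=\Lambda\times M\times N$, and fix $p_0=(\lambda_0,\mu_0,\eta_0)$. For $\mathrm r\in\{\mathrm w,\mathrm m,\mathrm s\}$, the *prefix* $\mathrm r[x,p]$ is given by
$$
\begin{aligned}
\mathrm w[x,p]&:\quad \forall y\in K(x,\lambda)\ \ \exists x^*\in G(x,\eta),\\
\mathrm m[x,p]&:\quad \exists x^*\in G(x,\eta)\ \ \forall y\in K(x,\lambda),\\
\mathrm s[x,p]&:\quad \forall y\in K(x,\lambda)\ \ \forall x^*\in G(x,\eta).
\end{aligned}
$$
Exchanging the symbols $\forall$ and $\exists$ gives the prefix $\bar{\mathrm r}[x,p]$ of the negation. Let $\alpha_1(A,B)$ stand for $A\cap B\ne\emptyset$, and $\alpha_2(A,B)$ for $A\subseteq B$. For $\alpha\in\{\alpha_1,\alpha_2\}$ put
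$$
\begin{aligned}
E(\lambda)&=\{x\in X\mid x\in\operatorname{cl}K(x,\lambda)\},\\
U_{\mathrm r\alpha}&=\{(x,p)\in X\times P\mid \mathrm r[x,p]:\ \alpha(F(x^*,y,\mu),\,Y\setminus-\operatorname{int}C)\},\\
S_{\mathrm r\alpha}(p)&=\{x\in E(\lambda)\mid (x,p)\in U_{\mathrm r\alpha}\}.
\end{aligned}
$$
The $S_{\mathrm r\alpha}(p)$ are the six solution sets of Ref. 1.

A statement *holds near* a point if it is true throughout some neighborhood of that point. Let $Z,V$ be topological spaces. At $z_0\in Z$, a multifunction $Q:Z\to2^V$ is

- *lower semicontinuous* (lsc) if, for every open $O$ meeting $Q(z_0)$, "$Q(z)\cap O\ne\emptyset$" holds near $z_0$;
- *upper semicontinuous* (usc) if, for every open $O\supseteq Q(z_0)$, "$Q(z)\subseteq O$" holds near $z_0$;
- *closed* if, for every $v_0\notin Q(z_0)$, "$v\notin Q(z)$" holds near $(z_0,v_0)$;
- *Hausdorff upper semicontinuous* (H-usc), when $V$ is a topological vector space, if, for every neighborhood $B$ of $0$, "$Q(z)\subseteq Q(z_0)+B$" holds near $z_0$.

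**Definition 1.1.** $Q$ is *$\exists$-regular* at $z_0$ if it is lsc at $z_0$. It is *$\forall$-regular* at $z_0$ if it is usc at $z_0$ and $Q(z_0)$ is compact. A prefix is *regular at* $x$ if $K$ at $(x,\lambda_0)$ and $G$ at $(x,\eta_0)$ are each regular for the quantifier that ranges over it.

**Lemma 1.1.** Let $\mathsf q\in\{\exists,\forall\}$, let $Q$ be $\mathsf q$-regular at $z_0$, and let $\varphi(z,v)$ be any statement. If
$$\mathsf q\,v\in Q(z_0):\quad \varphi\text{ holds near }(z_0,v),$$
then "$\mathsf q\,v\in Q(z):\varphi(z,v)$" holds near $z_0$.

**Proof.** Consider the open boxes $W\times O$, with $z_0\in W$, on which $\varphi$ is true. There are finitely many of them, $W_i\times O_i$, such that
$$\mathsf q\,v\in Q(z):\quad v\in\textstyle\bigcup_iO_i \tag{1}$$
is true at $z=z_0$: take one box if $\mathsf q=\exists$, and a finite subcover of $Q(z_0)$ if $\mathsf q=\forall$. By the definition of semicontinuity, (1) holds near $z_0$. For $z\in\bigcap_iW_i$, (1) implies $\mathsf q\,v\in Q(z):\varphi(z,v)$. □

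**Corollary 1.1.** Let the prefix $\rho\in\{\mathrm r,\bar{\mathrm r}\}$ be regular at $x_0$, and let $\psi(x^*,y,\mu)$ be any statement. If
$$\rho[x_0,p_0]:\quad\psi\text{ holds near }(x^*,y,\mu_0),$$
then "$\rho[x,p]:\psi(x^*,y,\mu)$" holds near $(x_0,p_0)$.

**Proof.** Put $z=(x,p)$ and write the prefix as $\mathsf q_1v_1\in Q_1(z)\ \mathsf q_2v_2\in Q_2(z)$. Apply Lemma 1.1 to $\mathsf q_2$, with $(z,v_1)$ as the parameter, and then to $\mathsf q_1$, with $z$ as the parameter. □

**Remark 1.1.** Let $D=\operatorname{cl}K(X,\Lambda)$, a set containing every $E(\lambda)$. In four places we follow the proofs of Ref. 1 rather than the letter of its statements.

(a) The set $U_{\mathrm r\alpha}$ is defined with $\mathrm r$, where $\bar{\mathrm r}$ is printed.

(b) The phrase "$U_{\mathrm r\alpha}$ is open in $D\times\{p_0\}$" means that each point of $U_{\mathrm r\alpha}$ in this slice is interior to $U_{\mathrm r\alpha}$. Likewise, "closed" means that each point of $\operatorname{cl}U_{\mathrm r\alpha}$ in the slice belongs to $U_{\mathrm r\alpha}$. The relative topology of the slice is not meant.

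(c) The strictness assumption of Theorem 2.2 involves $Y\setminus-C$, where $Y\setminus C$ is printed.

(d) Semicontinuity of $F$ is required where $F$ is evaluated, on the sets
$$T(x)=G(x,\eta_0)\times K(x,\lambda_0)\times\{\mu_0\}.$$
The printed set $D\times D\times\{\mu_0\}$ contains $T(x)$ when $G(x,\eta_0)\subseteq D$, but not in general.

Examples 2.1, 2.2 and 3.1 show that the literal reading makes the affected theorems false in each of these places.

## 2. Lower Semicontinuity

**Theorem 2.1.** Let $E$ be lsc at $\lambda_0$, and let $(x,p_0)\in\operatorname{int}U_{\mathrm r\alpha}$ for every $x\in S_{\mathrm r\alpha}(p_0)$. Then $S_{\mathrm r\alpha}$ is lsc at $p_0$.

**Proof.** Let an open set $O$ contain a point $x_0\in S_{\mathrm r\alpha}(p_0)$. The statement "$x\in O$ and $(x,p)\in U_{\mathrm r\alpha}$" holds near $(x_0,p_0)$. By Lemma 1.1 for the quantifier $\exists x\in E(\lambda)$, the set $S_{\mathrm r\alpha}(p)$ meets $O$ for all $p$ near $p_0$. □

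The interiority assumption can be deduced from conditions on the data.

**Theorem 2.2.** Let $E$ be lsc at $\lambda_0$. Suppose that, for every $x\in S_{\mathrm r\alpha}(p_0)$:

(i) $K$ is usc and compact-valued at $(x,\lambda_0)$;

(ii) at $(x,\eta_0)$, $G$ is lsc if $\mathrm r\in\{\mathrm w,\mathrm m\}$, and usc and compact-valued if $\mathrm r=\mathrm s$;

(iii) at each point of $T(x)$, $F$ is lsc if $\alpha=\alpha_1$, and usc if $\alpha=\alpha_2$;

(iv) $\mathrm r[x,p_0]:\ \alpha(F(x^*,y,\mu_0),\,Y\setminus-C)$.

Then $S_{\mathrm r\alpha}$ is lsc at $p_0$.

**Proof.** Let $x\in S_{\mathrm r\alpha}(p_0)$. Conditions (i) and (ii) say that $\mathrm r$ is regular at $x$. Since $Y\setminus-C$ is open, (iii) shows that the statement $\alpha(F(x^*,y,\mu),Y\setminus-C)$ holds near each point of $T(x)$ at which it is true. This statement implies $\alpha(F(x^*,y,\mu),Y\setminus-\operatorname{int}C)$. Hence (iv) and Corollary 1.1 give $(x,p_0)\in\operatorname{int}U_{\mathrm r\alpha}$, and Theorem 2.1 applies. □

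**Remark 2.1.** Since $S_{\mathrm r\alpha}(p_0)\subseteq D$, these results contain Theorem 2.1 and all four parts of Theorem 2.2 of Ref. 1, read as in Remark 1.1. The assumptions on $U_{\mathrm r\alpha}$, $K$, $G$ and $F$ are needed only at solutions of the unperturbed problem.

The next two examples justify Remark 1.1 for this section.

**Example 2.1.** Let $X=Y=\mathbb R$, $\Lambda=M=N=[0,1]$, $C=\mathbb R_+$, $p_0=(0,0,0)$, $K\equiv[0,1]$ and $G(x,\eta)=\{|x|+2\}$. Thus $E\equiv D=[0,1]$. Put
$$F(x^*,y,\mu)=\begin{cases}\{-1\}&\text{if }x^*>2,\ y>0,\ \mu>0,\\ \{1\}&\text{otherwise.}\end{cases}$$
Every solution set is $[0,1]$ for $\mu=0$ and $\{0\}$ for $\mu>0$, so lower semicontinuity fails at $p_0$.

However, the set defined with $\bar{\mathrm r}$ in place of $\mathrm r$ is all of $X\times P$ (take $y=0$). The trace of $U_{\mathrm r\alpha}$ on $D\times\{p_0\}$ is the whole slice, hence relatively open. Finally, (i), (ii) and (iv) hold, and $F$ is constant near $D\times D\times\{0\}$. So (a), (b) and (d) are each necessary.

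**Example 2.2.** Change $F$ in Example 2.1 to $F(x^*,y,\mu)=\{-1,\,-\mu(x^*-2)\}$. This multifunction is lsc and usc everywhere, and all its values meet $Y\setminus C$. Yet $S_{\mathrm r\alpha_1}(p)$ is again $[0,1]$ for $\mu=0$ and $\{0\}$ for $\mu>0$. So (c) is necessary.

## 3. Upper Semicontinuity

We now repeat the proof of Theorem 2.1 with $\forall$ and "or" in place of $\exists$ and "and". Disjunctions are used in the same way in Section 5 of Ref. 7.

**Theorem 3.1.** Let $E$ be usc at $\lambda_0$ with $E(\lambda_0)$ compact, and let $(x,p_0)\notin\operatorname{cl}U_{\mathrm r\alpha}$ for every $x\in E(\lambda_0)\setminus S_{\mathrm r\alpha}(p_0)$. Then $S_{\mathrm r\alpha}$ is usc and closed at $p_0$.

**Proof.** Let $O\supseteq S_{\mathrm r\alpha}(p_0)$ be open. The statement
$$x\in O\quad\text{or}\quad(x,p)\notin U_{\mathrm r\alpha} \tag{2}$$
holds near $(x_0,p_0)$ for each $x_0\in E(\lambda_0)$: by its first alternative if $x_0\in O$, and by its second otherwise. Lemma 1.1 for the quantifier $\forall x\in E(\lambda)$ gives $S_{\mathrm r\alpha}(p)\subseteq O$ near $p_0$.

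Now let $a_0\notin S_{\mathrm r\alpha}(p_0)$. The statement "$x\ne a$ or $(x,p)\notin U_{\mathrm r\alpha}$" holds near $(a_0,x_0,p_0)$ for each $x_0\in E(\lambda_0)$: because $X$ is Hausdorff if $x_0\ne a_0$, and by assumption if $x_0=a_0$. The same lemma, with parameter $(a,p)$, gives $a\notin S_{\mathrm r\alpha}(p)$ near $(a_0,p_0)$. □

For the next theorem, note that *if $Q$ is H-usc at $z_0$ and $Q(z_0)$ is compact, then $Q$ is $\forall$-regular at $z_0$*. Indeed, let $O\supseteq Q(z_0)$ be open. Apply Lemma 1.1 at $b=0$ to the constant multifunction $b\mapsto Q(z_0)$ and the statement "$v+b\in O$". This gives a neighborhood $B$ of $0$ with $Q(z_0)+B\subseteq O$, and so $Q(z)\subseteq O$ near $z_0$.

**Theorem 3.2.** Let $X$ be a topological vector space, and let $E$ be H-usc at $\lambda_0$ with $E(\lambda_0)$ compact. Suppose that, for every $x\in E(\lambda_0)$:

(i) $K$ is lsc at $(x,\lambda_0)$;

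(ii) at $(x,\eta_0)$, $G$ is H-usc and compact-valued if $\mathrm r\in\{\mathrm w,\mathrm m\}$, and lsc if $\mathrm r=\mathrm s$;

(iii) $F$ is H-usc at each point of $T(x)$;

(iv) if $x\notin S_{\mathrm r\alpha_1}(p_0)+B_X$ for some neighborhood $B_X$ of $0$ in $X$, then there is a neighborhood $B_Y$ of $0$ in $Y$ such that
$$\bar{\mathrm r}[x,p_0]:\quad F(x^*,y,\mu_0)+B_Y\subseteq-\operatorname{int}C.$$

Then $S_{\mathrm r\alpha_1}$ is H-usc at $p_0$.

**Proof.** Let $B_X$ be an open neighborhood of $0$, so that $O=S_{\mathrm r\alpha_1}(p_0)+B_X$ is open. Take $x_0\in E(\lambda_0)\setminus O$. By (i) and (ii), $\bar{\mathrm r}$ is regular at $x_0$. By (iii) and (iv),
$$\bar{\mathrm r}[x_0,p_0]:\quad\text{the inclusion }F(\cdot,\cdot,\cdot)\subseteq-\operatorname{int}C\text{ holds near }(x^*,y,\mu_0).$$
By Corollary 1.1, "$\bar{\mathrm r}[x,p]:F(x^*,y,\mu)\subseteq-\operatorname{int}C$" holds near $(x_0,p_0)$, and this statement says that $(x,p)\notin U_{\mathrm r\alpha_1}$. Thus (2), with $\alpha=\alpha_1$, holds near every point of $E(\lambda_0)\times\{p_0\}$. Since $E$ is $\forall$-regular at $\lambda_0$, Lemma 1.1 gives $S_{\mathrm r\alpha_1}(p)\subseteq O$ near $p_0$. □

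**Remark 3.1.** Since $E(\lambda_0)\subseteq D$, these results contain Theorem 3.1 and both parts of Theorem 3.2 of Ref. 1, read as in Remark 1.1. The linear structure of $X$ is implicit in the latter theorem, whose statement involves sums in $X$. In Theorems 2.1 and 3.1, one may also replace $U_{\mathrm r\alpha}$ by its trace on $D\times P$ and take interiors and closures in that subspace. The proofs are the same, with $V=D$ in Lemma 1.1.

**Example 3.1.** In the definition of $F$ in Example 2.1, replace "$\mu>0$" by "$\mu=0$". Every solution set is then $\{0\}$ for $\mu=0$ and $[0,1]$ for $\mu>0$. The solution maps are not usc, not H-usc and not closed at $p_0$.

However, the set defined with $\bar{\mathrm r}$ is still $X\times P$, and the trace of $U_{\mathrm r\alpha}$ on $D\times\{p_0\}$ is a single point, hence relatively closed. Conditions (i), (ii) and (iv) of Theorem 3.2 hold for all $x\in X$ (take $y=1$ and $B_Y=(-1,1)$), and $F$ is constant near $D\times D\times\{0\}$. So (a), (b) and (d) of Remark 1.1 are necessary in this section too.

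## 4. Comparison of the Six Solution Sets

Here $F$ and $G$ are assumed to have nonempty values. This assumption is implicit in Ref. 1, where it is needed for the immediate inclusions
$$S_{\mathrm s\alpha}\subseteq S_{\mathrm m\alpha}\subseteq S_{\mathrm w\alpha},\qquad S_{\mathrm r\alpha_2}\subseteq S_{\mathrm r\alpha_1}. \tag{3}$$
By (3), it is enough to compare each set with the smallest one, $S_{\mathrm s\alpha_2}$.

**Theorem 4.1.** Let $F$ and $G$ have nonempty values, and fix $\mathrm r$ and $\alpha$. Suppose that, for all $x\in S_{\mathrm r\alpha}(p_0)$ and $y\in K(x,\lambda_0)$, the set $F(G(x,\eta_0),y,\mu_0)$ is connected and disjoint from the boundary of $-C$. Then $S_{\mathrm r\alpha}(p_0)=S_{\mathrm s\alpha_2}(p_0)$. In particular, if the assumption holds for $(\mathrm r,\alpha)=(\mathrm w,\alpha_1)$, the six solution sets at $p_0$ coincide.

**Proof.** Let $x\in S_{\mathrm r\alpha}(p_0)$ and $y\in K(x,\lambda_0)$. The connected set $F(G(x,\eta_0),y,\mu_0)$ is covered by the disjoint open sets $-\operatorname{int}C$ and $Y\setminus-C$, so it lies in one of them. It does not lie in the first, because $x\in S_{\mathrm w\alpha_1}(p_0)$. Hence it lies in the second for every such $y$, and $x\in S_{\mathrm s\alpha_2}(p_0)$. Now use (3). □

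**Remark 4.1.** Arcwise connected sets are connected. Therefore the last assertion contains Theorem 4.6 of Ref. 1, and the first assertion, together with (3), contains its Lemmas 4.1–4.5.
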